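# THE PRICE OF NONIGNORABLE SELECTION: MINIMAX TRIAL SIZE FOR SHADOW CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under ignorable selection, a randomized controlled trial (RCT) that corrects a confounded observational study (OBS) needs only enough units to learn the correction. Shadow calibration extends this strategy to nonignorable selection. We ask whether the trial can remain small. For $M$ covariate strata, a $p$-dimensional correction, a $k$-level outcome, and a valid, uniformly informative shadow variable, we determine the minimax error for the target conditional average treatment effect up to constants. A fixed small error requires a trial of order
$$p^{1/D}M^{1-1/D},\qquad D=4k-2,$$
even when the OBS law is known exactly. A determinant-based estimator attains this size. For a binary outcome and a constant correction, the requirement is $M^{5/6}$, compared with $O(1)$ under ignorable selection. Knowing the sign of the shadow–outcome association lowers $D$ to $2k$. We also obtain matching bounds for real-valued outcomes under linear shadow models, and show that clustered recruitment removes the trial's dependence on $M$.

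## 1 INTRODUCTION

Experimental grounding divides the work between two sources. A large OBS estimates a complicated but confounded contrast, and a small RCT estimates a simple correction (Kallus et al., 2018). This works because each trial participant supplies an unbiased signal of the target effect at their own covariate value, however irregular the outcome model is.

Nonignorable trial participation removes that signal. Causal Fusion with Shadow Calibration (CFSC; Anonymous, 2027) restores identification through a shadow variable and keeps the same division of work, so that a small trial need not learn the whole effect function. Its consistency theorem, however, assumes that the trial estimates its own conditional outcome laws uniformly well. A trial that can do so already determines the effect function by shadow recovery, without a correction model.

This leaves a basic question: **how many trial participants does a simple correction save under shadow calibration?** Consider a training program offered in thousands of local labor markets. Administrative records give the confounded contrast in every market, and the confounding bias is known to be a single number. The relation between prior earnings, which serve as the shadow, and later employment may still vary across markets. We show that learning this one number can require a trial whose size grows almost linearly with the number of markets.

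We make three contributions:

- We determine the minimax rate of shadow calibration jointly in both sample sizes, the number of strata, and the correction dimension, with no logarithmic gap.
- We construct an estimator that attains the rate without estimating the selection tilt in any stratum.
- We quantify what is gained from a known orientation, from linear shadow models, and from clustered recruitment.

## 2 RELATED WORK

### 2.1 DATA FUSION AND SHADOW VARIABLES

For a linear correction of fixed dimension, Kallus et al. (2018) obtain squared error of order $1/n$ plus the error of the OBS learner, assuming ignorable selection. Shadow-variable identification was developed by d'Haultfoeuille (2010) and Miao et al. (2015), and Li et al. (2023) study inference for mean functionals. Su et al. (2026) transport trial effects using two proxies, with root-$n$ inference under rate conditions on the nuisance estimators. The model and recovery equation used here are those of Anonymous (2027), who prove consistency without rates. We cover the regime in which the trial cannot estimate the nuisance functions consistently.

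### 2.2 ESTIMATION WITH MANY STRATA

Stratum-specific nuisances create an incidental-parameter problem (Neyman & Scott, 1948), and eliminating them through moment restrictions is the idea of functional differencing (Bonhomme, 2012). Robins & Ritov (1997) show why known assignment probabilities matter when nuisances are irregular.

The closest rate result is that of Zeng et al. (2024). Under unconfoundedness and effect homogeneity, they attain squared error $1/n+M/n^2$. Our lower bounds show that this rate is unattainable in the general shadow model, and identify the rate that replaces it.

Exponents of the form $1-1/D$ also arise in Rényi entropy estimation (Acharya et al., 2017). Our proofs use moment matching (see Wu & Yang, 2016) and the symmetrization argument for sign representations of parity (Aspnes et al., 1994). The main new step is determining $D$ when two recovery equations share one shadow variable.

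## 3 THEORY

### 3.1 PROBLEM SETUP

We observe independent i.i.d. samples of $(X,Z,A,Y)$ from the sources $S\in\{\mathrm{RCT},\mathrm{OBS}\}$, of sizes $n$ and $N\ge n$ respectively. The covariate $X$ has $M$ levels and the treatment $A$ is binary. The outcome takes $k\ge2$ distinct values $v_1,\dots,v_k\in[0,1]$, normalized so that $v_k=0$. The shadow $Z$ has $\ell\ge k$ levels. Write $\|f\|^2=M^{-1}\sum_x f(x)^2$.

**Definition 1** (Target effect and correction). *Let $\mu_a(x)=\mathbb E[Y(a)\mid x,\mathrm{OBS}]$. The target conditional average treatment effect is $\tau=\mu_1-\mu_0$. The observational contrast and its correction are*
$$w(x)=\mathbb E[Y\mid x,A=1,\mathrm{OBS}]-\mathbb E[Y\mid x,A=0,\mathrm{OBS}],\qquad b=w-\tau .$$

**Assumption 1** (Causal and support conditions). *We have $Y=Y(A)$ and $A\perp\!\!\!\perp\{Y(0),Y(1),Z\}\mid X,S=\mathrm{RCT}$. The trial propensity is known. In both sources,*
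$$\delta/M\le P(X=x\mid S)\le 1/(\delta M),\qquad \delta\le P(A=1\mid x,S)\le1-\delta .$$

Let $P_{a,x}$ be the $k\times\ell$ probability table of $(Y(a),Z)$ in trial stratum $x$.

**Assumption 2** (Informative shadow). *For both arms, $Z\perp\!\!\!\perp S\mid X,Y(a)$. The $k$th singular value of every $P_{a,x}$ is at least $\delta$.*

The second condition is a uniform version of completeness, so every recovery problem is well conditioned. We call the shadow *oriented* if $\ell=k$ and every $\det P_{a,x}$ is known to be positive. For binary variables, this means that shadow and outcome are positively correlated.

**Assumption 3** (Structured correction). *The correction $b$ lies in a known linear space $\mathcal H$ containing the constants. This space has an orthonormal basis $\phi_1,\dots,\phi_p$ with $\sum_j|\phi_j(x)|\le L\sqrt p$ for every $x$.*

Examples are a fixed number of bounded orthonormal features, and corrections that are constant on $p$ groups of comparable size. The bound involving $L$ is needed only for lower bounds.

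### 3.2 MINIMAX RATE

Let $\mathfrak R=\inf_{\widehat\tau}\sup\mathbb E\|\widehat\tau-\tau\|$, where the supremum runs over the model under discussion. Define the *effective trial size of order $D$* as
$$n_D=\min\{n,\ n^D/M^{D-1}\}.$$
Constants in $\lesssim$ and $\asymp$ depend only on $k,\ell,v,\delta,L$.

**Theorem 1** (Minimax rate of shadow calibration). *There is $\delta_0=\delta_0(k,\ell,v)>0$ such that, under Assumptions 1–3 with $\delta\le\delta_0$,*
$$\mathfrak R\asymp\min\left\{1,\ \sqrt{\frac MN}+\sqrt{\frac p{n_D}}\right\},\qquad D=4k-2. \tag{1}$$
*For an oriented shadow, the same statement holds with $D=2k$. In both cases, the lower bound of order $\min\{1,\sqrt{p/n_D}\}$ persists when the observed-data law of the OBS and the trial covariate law are known.*

Given enough OBS data, a small error $\varepsilon$ therefore requires, and is attained by, a trial of order
$$\max\left\{p/\varepsilon^2,\ (p/\varepsilon^2)^{1/D}M^{1-1/D}\right\}.$$

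The degree has two parts. Clearing the denominators of both recovery equations gives a polynomial of degree $2k$ in the trial tables. These denominators may change sign across strata, and preventing cancellation costs a further $2k-2$ degrees. Only strata containing at least $D$ participants can estimate a polynomial of degree $D$ without bias, and the number of such groups of participants is at most of order $n_D$. The lower bound shows that no other use of the data does better. Proofs are in Appendices A.1–A.4.

## 4 METHODOLOGY

Our estimator keeps the three stages of CFSC and replaces its inverse solver with polynomial identities.

**Observational Outcome Modeling.** Let $\widehat w(x)$ be the difference of the two OBS cell means in stratum $x$, with empty cells assigned mean zero.

**Polynomial Recovery.** Fix a stratum and an arm, and drop their subscripts. Let $\nu$ contain the row sums of $P$, and let $h$ be the OBS law of $Z$. Let $r_y\ge0$ be the ratio of the target to the trial probability of outcome $v_y$. Selection exclusion gives the recovery equation of CFSC:
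$$P^\top r=h,\qquad \mu=\sum_yv_y\nu_yr_y .$$
Let $P^{[y]}$ be $P$ with row $y$ replaced by $h^\top$, and set
$$U=\sum_y\det\big(P^{[y]}P^\top\big),\qquad T=\sum_{y,y'}v_{y'}\nu_{y'}\det\big(P^{[y]}(P^{[y']})^\top\big). \tag{2}$$
For an oriented shadow, use instead
$$U=\det P,\qquad T=\sum_yv_y\nu_y\det P^{[y]}. \tag{3}$$

**Proposition 1** (Recovery without division). *In both cases, $T=\mu U$ and $U\ge\delta^{2k}$. The polynomials have degree at most two in $h$. Their degree in $P$ is $2k-1$ in (2) and $k$ in (3).*

A *block* consists of $D$ trial units and six OBS units from one stratum. Allocate $D/2$ of the trial units and two of the first four OBS units to each arm. Let $I$ indicate that every trial unit received its allocated treatment, that the fifth OBS unit was treated, and that the sixth was untreated.

In each monomial of $U_a$ and $T_a$, replace each probability by the corresponding indicator from a different allocated unit. Given $I=1$, the resulting pairs $(\widehat U_a,\widehat T_a)$ are unbiased and independent across arms. With $Y_5,Y_6$ the last two OBS outcomes, define
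$$W=I\widehat U_0\widehat U_1,\qquad R=I\big\{\widehat U_0\widehat U_1(Y_5-Y_6)-\widehat T_1\widehat U_0+\widehat T_0\widehat U_1\big\}.$$
These statistics are bounded. In every stratum $x$, Proposition 1 gives
$$\mathbb E_xW\gtrsim1,\qquad \mathbb E_xR=b(x)\,\mathbb E_xW. \tag{4}$$

**Block Correction.** Use the first $\mathrm{Poisson}(n/2)$ trial units and the first $\mathrm{Poisson}(\max\{n,M\}/2)$ OBS units, returning $\widehat b=0$ if either sample is exhausted. Within each stratum, form as many disjoint blocks as possible, in sample order. For a known bound $B$ on $|b|$, here $B=2$, set
$$\widehat b\in\arg\min_{f\in\mathcal H,\ |f|\le B}\ \sum_{\text{blocks}}\big\{Wf(X)^2-2Rf(X)\big\}. \tag{5}$$
The final estimator is $\widehat\tau=\widehat w-\widehat b$.

**Proposition 2** (Error of the block correction). *Let $D\ge1$ and $N\ge\max\{n,M\}$. Suppose that bounded block statistics satisfy $\mathbb E_xW\gtrsim1$ and $|\mathbb E_xR-b(x)\mathbb E_xW|\le\zeta$ for all $x$, where $b\in\mathcal H$ and $|b|\le B\lesssim1$. Then*
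$$\mathbb E\|\widehat b-b\|\lesssim\sqrt{p/n_D}+\zeta .$$

## 5 EXTENSIONS

### 5.1 REAL-VALUED OUTCOMES

The implementation of CFSC regresses $Z$ linearly on the outcome, with a constant slope in each arm and a polynomial intercept. To separate the roles of these restrictions, let $Y,Z\in[0,1]$ and replace the singular-value condition in Assumption 2 by
$$\mathbb E[Z\mid x,Y(a),S]=\alpha_a(x)+\beta_a(x)Y(a),\qquad \beta_a(x)\ge\delta,\qquad \operatorname{Var}\{Y(a)\mid x,\mathrm{RCT}\}\ge\delta. \tag{6}$$
The intercepts are unrestricted.

**Theorem 2** (Linear shadow models). *In this model, for $\delta$ below an absolute constant:*

*(i) The minimax risk is given by (1) with $D=4$.*

*(ii) If each $\beta_a$ is constant in $x$, then*
$$\mathfrak R\asymp\min\left\{1,\ \sqrt{M/N}+\sqrt{p/n}+\sqrt M/n\right\}.$$

Thus constant slopes alone do not give a trial size independent of $M$. The proof is in Appendix A.5, and Table 1 collects the results.

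Table 1: Order of the trial size needed for a fixed small error, with unlimited OBS data.

| Model | Trial size |
|---|---|
| Ignorable selection | $p$ |
| Linear shadow, constant slopes | $p+\sqrt M$ |
| Linear shadow, varying positive slopes | $p^{1/4}M^{3/4}$ |
| $k$-level outcome, oriented shadow | $p^{1/(2k)}M^{1-1/(2k)}$ |
| $k$-level outcome, general shadow | $p^{1/(4k-2)}M^{1-1/(4k-2)}$ |

### 5.2 AVERAGE EFFECTS AND TRIAL DESIGN

The obstacle remains when only the average effect is wanted.

**Corollary 1** (Average effects). *In either model of Theorem 1, even with $b$ constant and the OBS law known, the minimax absolute error for the target average effect is $\gtrsim\min\{1,n_D^{-1/2}\}$. If instead $X$ is uniform on $[0,1]$ and the tables are arbitrary measurable functions of $X$, this error is bounded away from zero uniformly in $n$.*

It disappears when the investigator can choose the strata from which to recruit.

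**Corollary 2** (Clustered recruitment). *Let $n\le M\le N$. Select each stratum independently with probability $n/(DM)$, and recruit $D$ independent units from the trial population of each selected stratum. The expected trial size is $n$, and (5) applied to these units gives $\mathbb E\|\widehat\tau-\tau\|\lesssim\sqrt{M/N}+\sqrt{p/n}$.*

## 6 CONCLUSION

Under shadow calibration, the required trial size is a weighted geometric mean of the correction dimension and the number of strata, with most of the weight on the strata. A small trial therefore needs further structure, such as restrictions on how the shadow relation varies with $X$, or recruitment that places several participants in the same stratum. This is compatible with the consistency theorem of CFSC, which assumes that the trial nuisances can be learned.

Our results concern worst-case rates for fixed $k$ and $\delta$. We have not optimized the constants or evaluated the estimator empirically, and (5) can be nonconvex because individual weights can be negative. Sharp rates under smoothness in $X$ are not addressed here.

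## A PROOFS

### A.1 UPPER BOUNDS

**Proof of Proposition 1.** Since $h^\top=r^\top P$, we have $P^{[y]}=E_yP$, where $E_y$ is the identity matrix with row $y$ replaced by $r^\top$. Its determinant is $r_y$. Hence (2) gives
$$U=\det(PP^\top)\sum_yr_y,\qquad T=\mu U.$$
Moreover, $\sum_yr_y\ge\sum_y\nu_yr_y=1$ and $\det(PP^\top)\ge\delta^{2k}$. In (3), $\det P^{[y]}=r_y\det P$ and $\det P\ge\delta^k$. The degrees follow from multilinearity in the rows. ∎

**Proof of Proposition 2.** By Chebyshev's inequality, a sample is exhausted with probability $O(1/n)$. The loss is bounded, so we may analyze untruncated Poisson samples.

Put $\lambda=n/M$ and $m=\min\{\lambda,\lambda^D\}=n_D/M$. The stratum counts $n_x,N_x$ are independent Poisson variables with means of order $\lambda$ and $\max\{\lambda,1\}$. The number of blocks, $K_x=\min\{\lfloor n_x/D\rfloor,\lfloor N_x/6\rfloor\}$, satisfies
$$\mathbb EK_x\asymp m,\qquad \operatorname{Var}K_x\lesssim m. \tag{7}$$
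For bounded $\lambda$, this follows from $P(K_x\ge1)\gtrsim\lambda^D$ and $\mathbb EK_x^2\le\mathbb E[n_x^2\mathbf 1\{n_x\ge D\}]\lesssim\lambda^D$. For $\lambda$ above a large constant, Chebyshev's inequality gives $K_x\gtrsim\lambda$ with probability at least $1/2$, while $K_x\le n_x$. Also, $K_x$ is within one of a Lipschitz function of $(n_x,N_x)$, so its variance is $O(\lambda)$.

Let $W_x,R_x$ be the sums over blocks in stratum $x$. Let $\xi_x$ and $\chi_x$ be the centered versions of $W_x$ and $R_x-b(x)W_x$. These pairs are independent across strata, with variances $O(m)$ by (7).

For $\widehat g=\widehat b-b$, optimality in (5) gives $\sum_xW_x\widehat g(x)^2\le2\sum_x\{R_x-b(x)W_x\}\widehat g(x)$. Therefore
$$Mm\|\widehat g\|^2\lesssim Mm\,\zeta\|\widehat g\|+\Gamma(\|\widehat g\|), \tag{8}$$
where
$$\Gamma(t)=\sup_{g\in\mathcal H,\ |g|\le2B,\ \|g\|\le t}\Big|\sum_x\{2\chi_xg(x)-\xi_xg(x)^2\}\Big| .$$

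By Cauchy–Schwarz, the supremum of the linear term has second moment at most
$$4t^2\sum_j\mathbb E\Big\{\sum_x\chi_x\phi_j(x)\Big\}^2\lesssim t^2pMm .$$
For the quadratic term, symmetrize with random signs and condition on $\xi$. The map $\xi_xg\mapsto\xi_xg^2$ vanishes at zero and is $4B$-Lipschitz on the relevant range. By the contraction principle, coordinatewise $c$-Lipschitz maps that vanish at zero increase the second moment of a Rademacher supremum by a factor of at most $4c^2$ (Ledoux & Talagrand, 1991, Theorem 4.12). The linear bound thus applies again, and $\mathbb E\Gamma(t)^2\lesssim t^2pMm$.

Let $t$ exceed a large multiple of $\zeta$. By (8), the event $t<\|\widehat g\|\le2t$ forces $\Gamma(2t)\gtrsim Mmt^2$, which has probability $\lesssim p/(Mmt^2)$. Summing over dyadic shells gives the same bound for $P(\|\widehat g\|>t)$. Integrating in $t$ proves the proposition. ∎

Every OBS treatment cell has probability at least $\delta^2/M$, so $\mathbb E\|\widehat w-w\|^2\lesssim M/N$. Together with (4), this proves the upper bounds in Theorem 1 when $N\ge M$. The estimator $\widehat\tau=0$ supplies the bound $1$ in all cases.

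Under the design of Corollary 2, the block counts are independent Bernoulli variables satisfying (7) with $m=n/M$. The same argument proves that corollary.

### A.2 REDUCTION OF THE LOWER BOUND TO MOMENT MATCHING

It suffices to take $\ell=k$. For larger $\ell$, split the last shadow level uniformly at random into $\ell-k+1$ levels. This adds no information and changes singular values by bounded factors.

Let $h$ be uniform. Call a pair of trial tables $(P_0,P_1)$ *admissible* if:

- both are invertible probability tables with positive entries;
- they have the same column sums;
- every entry of $Q_a=\operatorname{diag}(P_a^{-\top}h)P_a$ exceeds $1/(2k^2)$.

**Lemma 1** (Realization). *Every admissible pair arises from a causal model satisfying selection exclusion, with target tables $Q_a$, in which $(Z,A,Y)$ is uniform in the OBS.*

*Proof.* In the trial, draw $Z$ from the common margin. Given $Z$, draw the potential outcomes independently according to $P_0,P_1$. Assign treatment by a fair coin.

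In the OBS, draw $(Z,A)$ uniformly. Given $(Z,A)=(z,a)$, draw $Y(a)$ uniformly, and independently draw $Y(1-a)$ with probabilities $2kQ_{1-a}(y,z)-1/k$. These are positive and sum to one, because each column of $Q_{1-a}$ sums to $1/k$. Averaging over $A$ shows that $(Y(a),Z)$ has table $Q_a$. Its rows are proportional to those of $P_a$, which is selection exclusion. ∎

In these models $w=0$, so $b=-\tau$.

A *$D$-matched family* consists of finitely many smooth curves $\theta_i(t)$ of admissible pairs, defined for $|t|\le t_0$ with $t_0>0$, and smooth positive weights $\pi_i(t)$ summing to one. We require that $\theta_i(t)$ have target effect $t$, and that
$$\sum_i\pi_i(t)f(\theta_i(t))$$
be constant in $t$ for every polynomial $f$ of degree less than $D$ in the table entries. By compactness, the singular values in such a family are bounded away from zero. This determines how small $\delta_0$ must be.

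**Lemma 2** (Risk bound). *A $D$-matched family gives $\mathfrak R\gtrsim\min\{1,\sqrt{p/n_D}\}$.*

*Proof.* Let $X$ be uniform in both sources. For $\sigma\in\{\pm1\}^p$ and $\varepsilon\le t_0/L$, put $\tau_\sigma=\varepsilon p^{-1/2}\sum_j\sigma_j\phi_j$. Independently in each stratum, draw an index $i$ with probability $\pi_i(\tau_\sigma(x))$, and realize $\theta_i(\tau_\sigma(x))$ by Lemma 1. Every resulting model has effect $\tau_\sigma$, correction $-\tau_\sigma\in\mathcal H$, and the same observed OBS law.

Average over the indices and condition on the trial covariates and treatments, whose law is fixed. The strata are then independent. In a stratum with $n_x$ units, the probability of a data sequence is the average of a polynomial of degree $n_x$ in the table entries. It does not depend on $t$ when $n_x<D$. Otherwise, revealing the index bounds the Kullback–Leibler divergence between $t$ and $t'$ by $O\{n_x(t-t')^2\}$, since all weights and entries are smooth and bounded away from zero.

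Since
$$n_x\mathbf 1\{n_x\ge D\}\le\min\{n_x,\ n_x(n_x-1)\cdots(n_x-D+1)\},$$
the left side has mean at most $n_D/M$. Neighboring sign vectors therefore have divergence
$$\lesssim n_D\|\tau_\sigma-\tau_{\sigma'}\|^2=4n_D\varepsilon^2/p .$$
Choose $\varepsilon$ as a small multiple of $\min\{1,\sqrt{p/n_D}\}$, so that the divergence is at most $1/2$. Assouad's lemma then gives worst-case expected Hamming error at least $p/4$ for any estimator of $\sigma$ (Tsybakov, 2009, Theorem 2.12). If the signs of $\langle\widehat\tau,\phi_j\rangle$ make $H$ errors, then $\|\widehat\tau-\tau_\sigma\|\ge\varepsilon\sqrt{H/p}\ge\varepsilon H/p$. ∎

### A.3 THE ALGEBRA OF TWO RECOVERY EQUATIONS

Let $e_Y,e_Z\in\{0,1\}^{k-1}$ indicate the first $k-1$ outcome and shadow levels, and let $e_1$ be the first basis vector. In this section $v=(v_1,\dots,v_{k-1})$, whose entries are nonzero. Parameterize pairs of tables by $\theta=(u,\nu_0,\nu_1,J_0,J_1)$, where in arm $a$
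$$\mathbb Ee_Y=\nu_a,\qquad \mathbb Ee_Z=\mathbf 1/k-ue_1,\qquad \mathbb E[e_Y(e_Z-\mathbf 1/k)^\top]=J_a .$$
The table entries are affine in $\theta$, and the arms share their shadow margin. All degrees below are taken in $\theta$.

The cross-covariance of $e_Y$ and $e_Z$ is $C_a=J_a+u\nu_ae_1^\top$. Adding the other rows and columns of $P_a$ to the last ones and taking a Schur complement gives $\Delta_a:=\det P_a=\det C_a$.

Let $\omega_a$ be the cofactor vector of the first column of $J_a$, with $\omega_a=1$ when $k=2$. It depends only on the other columns, and
$$C_a^\top\omega_a=\Delta_ae_1,\qquad \Delta_a=\omega_a^\top(J_ae_1+u\nu_a).$$
The tilt $r_a=1+u\,\omega_a^\top(e_Y-\nu_a)/\Delta_a$ satisfies $\mathbb Er_a=1$ and $\mathbb E[r_a(e_Z-\mathbf 1/k)]=0$, so it solves the recovery equation. Put $m_a=v^\top\nu_a$ and $c_a=v\circ\nu_a-m_a\nu_a$, where $\circ$ is the entrywise product. Then
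$$\mu_a=m_a+u\,\frac{\omega_a^\top c_a}{\Delta_a}=m_a+u\,e_1^\top C_a^{-1}c_a,\qquad \frac{\partial\mu_a}{\partial(C_a)_{ij}}=-u\,(e_1^\top C_a^{-1})_i\,(C_a^{-1}c_a)_j . \tag{9}$$

Let $\Omega$ be the open set on which $u$ and all entries of $\nu_a-\mathbf 1/k$ and $J_a$ are less than $\eta$ in absolute value, and $|u|\,\|\omega_a\|_1<\eta|\Delta_a|$ for both arms. On $\Omega$, the table entries are $k^{-2}+O(\eta)$ and $|r_a-1|\le\eta$. Fix $\eta$ small enough that every point of $\Omega$ is admissible. Define
$$\Delta=\Delta_0\Delta_1,\qquad F=\Delta\,\tau,\qquad V=\Omega\cap\{\tau=0\},\qquad V^+=V\cap\{\Delta_0>0,\ \Delta_1>0\}.$$

The set $V^+$ contains the points with $u=0$, $\nu_0=\nu_1=\mathbf 1/k$, and each $J_a$ a small positive multiple of the identity. Also, $d\tau\ne0$ throughout $\Omega$. At $u=0$, the derivative in $\nu_1$ is $v$. At $u\ne0$, the claim follows from (9), because $v^\top c_1=\operatorname{Var}Y(1)>0$. Thus $V$ and $V^+$ are nonempty smooth hypersurfaces.

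**Lemma 3** (Clearing denominators). *$F$ is an irreducible polynomial of degree $2k$. It divides every polynomial that vanishes on $V^+$.*

*Proof.* The product
$$T_a=\Delta_a\mu_a=\omega_a^\top(m_aJ_ae_1+u\,v\circ\nu_a)$$
is homogeneous of degree $k$, and $F=T_1\Delta_0-T_0\Delta_1$. The terms of degree $2k$ in $F$ that involve $J_1e_1$ sum to $u\,m_1(\omega_1^\top J_1e_1)(\omega_0^\top\nu_0)\not\equiv0$. Hence $\deg F=2k$.

For irreducibility, replace $J_a$ by $C_a$. This polynomial change of variables has a polynomial inverse. Now $F$ has degree at most one in each entry of $C_0$ and $C_1$. For an entry $s$ of $C_0$ and an entry $s'$ of $C_1$,
$$F\,\partial_s\partial_{s'}F-\partial_sF\,\partial_{s'}F=\Delta^2\,\partial_s\mu_0\,\partial_{s'}\mu_1\not\equiv0, \tag{10}$$
where nonvanishing follows from (9).

Suppose $F=GH$. Each matrix entry occurs in exactly one factor. If $s$ and $s'$ occurred in different factors, the left side of (10) would vanish. So all entries occur in one factor, say $H$, and $G$ depends only on $(u,\nu_0,\nu_1)$.

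At any complex zero of $G$, we have $\mu_0=\mu_1$ for all invertible $C_0,C_1$. Scaling the two matrices separately in (9) gives $m_0=m_1$ and $uc_0=uc_1=0$. If $G$ were nonconstant, its zero set would be a hypersurface contained in the hyperplane $m_0=m_1$, and hence equal to it. But $uc_0$ does not vanish identically on that hyperplane. So $G$ is constant.

Finally, a polynomial not divisible by $F$ is coprime to it. Their common zeros then have codimension at least two and cannot contain $V^+$. ∎

**Lemma 4** (Correcting signs). *If $\deg g\le2k-3$ and $g\Delta\ge0$ on $V$, then $g=0$.*

*Proof.* Consider the $2k-4$ columns of $J_0,J_1$ other than their first columns. Negating any one of them preserves $\Omega$ and $\tau$, and negates $\Delta$. Sum over all sign changes $\epsilon$ of these columns:
$$\widetilde g(\theta)=\sum_\epsilon\Big(\prod_i\epsilon_i\Big)g(\epsilon\theta).$$
For $k=2$, this is just $g$. On $V$, we have $\widetilde g\Delta=\sum_\epsilon(g\Delta)(\epsilon\theta)\ge g\Delta\ge0$.

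Every monomial of $\widetilde g$ has odd degree in each of the $2k-4$ columns. Hence $\widetilde g$ is affine in the remaining variables $(u,\nu_0,\nu_1,J_0e_1,J_1e_1)$.

Fix any point of $V$ and freeze these $2k-4$ columns at their values there. Then $\omega_0,\omega_1$ are fixed and nonzero. Put $\gamma_a=\omega_a^\top J_ae_1$. Call a point of this slice a *base point* if it lies in $\Omega$ and has $u=0$ and $m_0=m_1$. Base points lie in $V$, have $\Delta=\gamma_0\gamma_1\ne0$, and form a nonempty open subset of the subspace $\{u=0,\ m_0=m_1\}$.

Changing the signs of $J_0e_1$ and $J_1e_1$ at a base point gives four base points. The four values of $\widetilde g\Delta$ are nonnegative, and they sum to zero because $\widetilde g$ is affine. So $\widetilde g$ vanishes at every base point. On the slice, therefore,
$$\widetilde g=s_1u+s_2(m_1-m_0)$$
for constants $s_1,s_2$.

Near a base point, $\Delta$ has constant sign. The point is thus a local extremum of $\widetilde g$ subject to $\tau=0$. By (9), at that point
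$$d\tau=d(m_1-m_0)+\rho\,du,\qquad \rho=\omega_1^\top c_1/\gamma_1-\omega_0^\top c_0/\gamma_0 .$$
The Lagrange multiplier condition gives $s_1=s_2\rho$ at every base point.

The polynomial $\omega_1^\top c_1$ in $\nu_1$ has nonzero linear part $\omega_1^\top(v\circ\nu_1)$. Choose a base point with $\nu_0=\nu_1$ at which this polynomial is nonzero. Shrinking $J_1e_1$ then changes $\rho$, so $s_1=s_2=0$.

Hence $\widetilde g$ vanishes at the chosen point of $V$, and so does $g$. The point was arbitrary, so $F$ divides $g$ by Lemma 3. As $\deg g<2k$, we get $g=0$. ∎

**Lemma 5** (Exact moment matching). *There is a $(4k-2)$-matched family, and there is a $2k$-matched family of oriented tables.*

*Proof.* Take $(D,V^\circ)=(4k-2,V)$ or $(2k,V^+)$. Let $\mathcal P$ and $\mathcal G$ be the spaces of polynomials of degree less than $D$ and less than $D-2k$, respectively. In the second case $\mathcal G=\{0\}$.

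By Lemma 3, the members of $\mathcal P$ that vanish on $V^\circ$ are exactly $F\mathcal G$. Evaluations at points of $V^\circ$ therefore span the annihilator of $F\mathcal G$ in $\mathcal P^*$, which has dimension $d=\dim\mathcal P-\dim\mathcal G$. Choose points $\theta_1,\dots,\theta_d$ whose evaluations form a basis.

The functionals $g\mapsto\Delta(\theta)g(\theta)$, for $\theta\in V^\circ$, generate $\mathcal G^*$ as a convex cone. This is trivial when $\mathcal G=\{0\}$. Otherwise, a proper cone would lie in a closed half-space, contradicting Lemma 4. We can therefore cancel the sum of these functionals at $\theta_1,\dots,\theta_d$ by a positive combination at finitely many further points of $V^\circ$. After normalization, we have positive probabilities $\pi_i$ such that
$$\Lambda(f)=\sum_i\pi_if(\theta_i)$$
annihilates both $F\mathcal G$ and $\Delta\mathcal G$. Consequently, $\Lambda$ annihilates $(F-t\Delta)\mathcal G\subseteq\mathcal P$ for every $t$.

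Since $d\tau\neq0$, each $\theta_i$ lies on a smooth curve $\theta_i(t)\in\Omega$ with $\tau(\theta_i(t))=t$. For small $t$, the determinants keep their signs, and the annihilator of $(F-t\Delta)\mathcal G$ still has dimension $d$. It contains all evaluations at the $\theta_i(t)$. The first $d$ of these remain independent, so they form a basis.

Hold the weights with $i>d$ fixed, and solve
$$\sum_i\pi_i(t)f(\theta_i(t))=\Lambda(f),\qquad f\in\mathcal P,$$
for the first $d$ weights. The solution is unique and smooth, and it is positive for small $t$. Taking $f=1$ shows that the weights sum to one. ∎

### A.4 LOWER BOUNDS IN THEOREM 1 AND COROLLARY 1

Lemmas 2 and 5 give the trial term in (1), with the OBS law and the trial covariate law held fixed.

For the OBS term, give both sources the same law, with uniform $X$ and treatment assigned by a fair coin. Then $b=0$. Fix a positive shadow kernel with positive determinant, decreasing $\delta_0$ if needed. Let $Y(0)$ be uniform. Obtain the law of $Y(1)$ from the uniform law by moving probability $\pm\varepsilon/v_1$ from $v_k$ to $v_1$, with a separate sign in each stratum, so that $\tau(x)=\pm\varepsilon$. Neighboring sign vectors have divergence $\lesssim(n+N)\varepsilon^2/M$. Since $n\le N$, Assouad's lemma gives $\mathfrak R\gtrsim\min\{1,\sqrt{M/N}\}$. The larger of the two lower bounds has the order stated in (1).

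For Corollary 1, apply Lemma 2 with the single basis function $\phi_1=1$, so that the average effect is $\pm\varepsilon$. For continuous $X$, use tables that are constant on $M$ equal intervals. Position within an interval carries no information, and $M$ can be chosen so that $n_D\le1$. ∎

### A.5 PROOF OF THEOREM 2

Let $\bar z$ be the OBS mean of $Z$ in a stratum. By (6), $Z-\bar z$ has conditional mean $\beta_a\{Y(a)-\mu_a\}$.

**(i)** With expectations taken in trial arm $a$ of that stratum, define
$$U_a=\operatorname{Cov}(Y,Z),\qquad T_a=\mathbb E[Y]\,\mathbb E[Y(Z-\bar z)]-\mathbb E[Y^2]\,\mathbb E[Z-\bar z].$$
Then $U_a=\beta_a\operatorname{Var}Y\ge\delta^2$ and $T_a=\mu_aU_a$. Both have bounded unbiased estimators based on two trial units and one OBS unit. The construction of Section 4 gives the upper bound with $D=4$. The oriented binary models of Theorem 1, with the first levels of $Y$ and $Z$ coded as $1$, satisfy (6) and give the lower bound.

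**(ii), upper bound.** We may assume that $N\ge2M$ and that $n$ exceeds a constant, since otherwise the claimed rate is of order one. Let $\tau_{\mathrm{RCT}}$ be the conditional effect in the trial, and put $\kappa=1/\beta_1-1/\beta_0$. Then
$$\tau(x)=\tau_{\mathrm{RCT}}(x)+\kappa\{\bar z(x)-\mathbb E[Z\mid x,\mathrm{RCT}]\}.$$

Split both samples in half. On the first half, use pairs of trial units with $W=I_a(Y-Y')^2$ and $R=I_a(Y-Y')(Z-Z')$, where $I_a$ indicates that both units are in arm $a$. These satisfy $\mathbb E_xW\gtrsim1$ and $\mathbb E_xR=\beta_a\mathbb E_xW$. Apply Proposition 2 over the constant functions, and clip the result to $[\delta,1/\delta]$, which contains $\beta_a$. This gives $\mathbb E|\widehat\kappa-\kappa|\lesssim n_2^{-1/2}$.

On the second half, use blocks with one trial unit $(Z,A,Y)$ and OBS units numbered $1,\dots,6$. With $e$ the known trial propensity, set
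$$W=A_5(1-A_6),\qquad R=W\Big\{Y_5-Y_6-\frac{(A-e)Y}{e(1-e)}-\widehat\kappa(Z_1-Z)\Big\}.$$
Conditionally on the first half, Proposition 2 applies with $D=1$ and $\zeta=|\widehat\kappa-\kappa|$. Since $n_2^{-1/2}\asymp n^{-1/2}+\sqrt M/n$, the upper bound follows.

**(ii), lower bound.** The binary construction in Appendix A.4 has constant slopes and gives the OBS term. For the other terms, take binary variables with
$$\mathbb E[Z\mid Y(a)]=\tfrac12+\beta_a\{Y(a)-\mu_a\},\qquad \nu_a=\mu_a-u/\beta_a .$$
Both trial arms have shadow mean $1/2-u$. The tables are affine in $u$, $\nu_a$, and $J_a=(\beta_a\mu_a-u)(1-\mu_a)$. They are admissible near $\mu_0=\mu_1=1/2$, $u=0$, $(\beta_0,\beta_1)=(1/8,1/4)$, because every target entry at that point is at least $3/16$.

Varying only $\mu_1=1/2+t$ gives a $1$-matched family with fixed slopes. Lemma 2 yields the term $\sqrt{p/n}$.

For the last term, fix a small $\eta>0$ and let $\epsilon$ be a uniform random sign. Set
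$$\mu_0=\tfrac12+\epsilon s,\qquad \mu_1=\mu_0+t,\qquad u=\eta+\epsilon s',\qquad \beta_0=\tfrac18,\qquad 1/\beta_1=4+t/\eta .$$
The means of $u,\nu_0,\nu_1$ do not depend on $(t,s,s')$. The remaining first moments are
$$\mathbb EJ_0=\beta_0(\tfrac14-s^2)-\tfrac\eta2+ss',\qquad \mathbb EJ_1=\beta_1(\tfrac14-t^2-s^2)-\eta(\tfrac12-t)+ss'.$$
Start from $(t,s,s')=(0,\eta,0)$. Holding both moments fixed gives a linear system in $(s^2,ss')$ with determinant $\beta_1-\beta_0\ne0$. It has a smooth solution with $s>0$ for small $t$, which defines a $2$-matched family.

Apply Lemma 2 with the single basis function $\phi_1=1$. All strata then share the same $t$, and hence the same slopes. This gives the lower bound $\min\{1,n_2^{-1/2}\}$ and completes the proof. ∎
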